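# Second-Order Convergence Rates of Active Learning for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner fits a parametric model to a pool of examples by requesting $m$ labels over $k$ rounds. Chaudhuri, Kakade, Netrapalli and Sanghavi showed that two rounds attain the optimal $1/m$ term of the expected log-likelihood error, with a remainder of order $m^{-7/6}\sqrt{\log m}$.

We determine the optimal remainder for every $k\ge2$. In the worst case it is of order
$$\min\{k,\log m\}^2\,m^{2/(k+1)}\big/m^{2}.$$
This is $m^{-4/3}$ for two rounds, $m^{-3/2}$ for three, and $m^{-2}\log^2m$ for unlimited interaction. The upper bound is non-asymptotic, covers Generalized Linear Models, and does not require the optimal sampling distribution to be unique or stable. The lower bound holds for all query rules and all estimators, already in one-dimensional logistic regression.

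The algorithm adds an explicit correction to its final estimate, which offsets the cost of having sampled from the wrong distributions. Some such change is necessary: a learner that outputs the maximum likelihood estimate cannot beat $m^{-3/2}$, however many rounds it uses.

## 1 Introduction

In pool-based active learning, the learner holds a set $U$ of unlabelled examples and a family of models $p(y\mid x,\theta)$. It chooses which labels to request, and its goal is a small expected negative log-likelihood on $U$. Which examples are most informative depends on the unknown parameter $\theta^*$, so the learner must alternate between estimating and querying.

Chaudhuri, Kakade, Netrapalli and Sanghavi [1] showed that the leading term of the error is governed by the Fisher information ratio
$$\Phi(\theta^*)=\min_\Gamma \operatorname{Tr}\big(I_\Gamma(\theta^*)^{-1}I_U(\theta^*)\big),$$
where $\Gamma$ ranges over sampling distributions. Their algorithm attains this term with two rounds of queries. The cost of not knowing the best $\Gamma$, and any benefit of further rounds, are therefore found in the remainder.

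In this paper we find the size of that remainder, up to a factor independent of both $m$ and $k$. The table gives the worst-case order of the error in excess of $\Phi(\theta^*)/(2m)$.

| Rounds | Upper bound of [1] | Optimal order (Theorems 1, 2) | Lower bound if the output is the MLE (Theorem 3) |
|---|---|---|---|
| 2 | $m^{-7/6}\sqrt{\log m}$ | $m^{-4/3}$ | $m^{-4/3}$ |
| 3 | | $m^{-3/2}$ | $m^{-10/7}$ |
| 4 | | $m^{-8/5}$ | $m^{-22/15}$ |
| $\ge\log m$ | | $m^{-2}\log^2m$ | $m^{-3/2}$ |

The difficulty is that the optimal sampling distribution can jump as $\theta$ varies. Near a jump, no learner can reliably choose the right examples. However, its sampling mistakes are correlated with its earlier estimation errors, and those errors are still present in the final estimate. We use this correlation to recover the loss at the estimation step.

### 1.1 Related Work

The closest work is [1], from which we take the model, the design criterion and the semidefinite program for minimizing it. The asymptotic theory of sequential likelihood-based designs is older [2]. The Fisher information ratio has since been studied asymptotically in [14], and with finite samples for multinomial logistic regression in [3]. A fully sequential method for active regression, based on an eigenvalue criterion, is analyzed in [12]. Recent work on preference learning [5] attains a local minimax constant. These results concern the leading term.

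Second-order rates are known for several allocation problems with unknown variances. For heteroscedastic linear regression, Fontaine et al. [7] bound the regret of the allocation by $O(m^{-2}\log^2m)$ when the pool is a basis, and give a weaker bound for larger pools. Zhao [16] studies multi-stage Neyman allocation, and Li and Simchi-Levi [11] obtain sharp second-order rates for treatment effects. For a basis and for Neyman allocation, the optimal design is an explicit smooth function of the standard deviations. We allow arbitrary pools, for which it need not be continuous. We also measure the risk of the final estimate. As our results show, this risk can converge faster than the quality of the allocation.

Several of our tools are classical. The bias correction within each batch is that of Cox and Snell [4] and Firth [6]. Lemma 4(a) is a weighted van Trees argument in the manner of Gill and Levit [9]. Lowering risk through a small data-dependent shift is Stein's idea [15], and underlies Levit's second-order minimax theory [10]. The exponent in Theorem 3, and the recursion that produces it, are familiar from batched bandits [8, 13]. To our knowledge, the correction for design error and the resulting trade-off in $k$ are new.

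## 2 The Model

Let $U=\{x_1,\dots,x_n\}$ be the pool, and write $U$ also for the uniform distribution on it. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. A query at $x$ returns a fresh label from $p(\cdot\mid x,\theta^*)$. As in [1], an example may be queried repeatedly. Put $L(y\mid x,\theta)=-\log p(y\mid x,\theta)$, and let $L_U(\theta)$ be its expectation under $X\sim U$ and $Y\sim p(\cdot\mid X,\theta^*)$. We keep the structural condition of [1].

**Condition 1.** On an open convex set containing $\Theta$, the Hessian $I(x,\theta)=\nabla^2_\theta L(y\mid x,\theta)$ does not depend on $y$.

The losses for two different labels then differ by an affine function of $\theta$. Hence
$$L(y\mid x,\theta)=A_x(\theta)-\langle\theta,T(x,y)\rangle+c(x,y),$$
and $A_x$ is the log-partition function of an exponential family. In particular, $A_x$ is smooth, its derivatives are the cumulants of $T$, and the kernel of $I(x,\theta)=\nabla^2A_x(\theta)$ does not depend on $\theta$.

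For a distribution $\Gamma$ on $U$, let $A_\Gamma$ and $I_\Gamma$ be the averages of $A_x$ and $I(x,\cdot)$ under $\Gamma$. When the true parameter is $\theta$, the log-likelihood error $L_U(a)-L_U(\theta)$ equals
$$\ell_\theta(a)=A_U(a)-A_U(\theta)-\langle\nabla A_U(\theta),a-\theta\rangle .$$
We assume $I_U\succ0$, and define
$$\varphi(\Gamma,\theta)=\operatorname{Tr}\big(I_\Gamma(\theta)^{-1}I_U(\theta)\big),\qquad \Phi(\theta)=\min_\Gamma\varphi(\Gamma,\theta)\le d,$$
with $\varphi=\infty$ when $I_\Gamma$ is singular.

A *$k$-round learner* requests at most $m$ labels in at most $k$ batches, and outputs some $\hat\theta\in\Theta$. The size and contents of each batch may depend on earlier labels and on internal randomness. Its *second-order error* is
$$\operatorname{Err}(\theta)=\mathbb E_\theta\,\ell_\theta(\hat\theta)-\frac{\Phi(\theta)}{2m}.$$

The bounds in [1] are printed without the factor $1/2$. It belongs there for the negative log-likelihood: estimating the mean of $\mathcal N(\theta,1)$ by the sample mean gives error $1/(2m)$. We restore it in all comparisons, and do not count it as an improvement.

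## 3 Algorithm

Write $\theta\oplus v$ for $\theta+v$ if $v$ is well defined and $\theta+v\in\Theta$, and for $\theta$ otherwise.

> **Algorithm 1: CorrectedSetSelect**
>
> **Input:** batch sizes $m_1,\dots,m_k$, with $t_j=m_1+\dots+m_j$ and $t_k=m$.
>
> Set $\Gamma_1=U$. For $j=1,\dots,k$:
>
> 1. Draw $m_j$ examples independently from $\Gamma_j$ and query them. Let $\hat\Gamma_j$ be their empirical distribution, and $\theta_j^{\rm ML}$ a maximum likelihood estimate over $\Theta$ from this batch alone.
> 2. Remove its leading bias:
> $$\tilde\theta_j=\theta_j^{\rm ML}\oplus\frac1{2m_j}\big[I_{\hat\Gamma_j}^{-1}\,\nabla\log\det I_{\hat\Gamma_j}\big](\theta_j^{\rm ML}).$$
> 3. Average the batches so far: $\bar\theta_j=t_j^{-1}\sum_{i\le j}m_i\tilde\theta_i$.
> 4. If $j<k$, find $\Gamma_{j+1}$ with $\varphi(\Gamma_{j+1},\bar\theta_j)\le\Phi(\bar\theta_j)+1/m$, and record
> $$h_j=I_U(\bar\theta_j)^{-1}\,\nabla_\theta\varphi(\Gamma_{j+1},\bar\theta_j).$$
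>
> **Output:** $\displaystyle\hat\theta=\bar\theta_k\oplus\frac1m\sum_{j=1}^{k-1}\frac{m_{j+1}}{t_j}\,h_j .$

Step 4 is the semidefinite program of [1, Lemma 3], without the upper bounds on the weights. The gradient is taken with $\Gamma_{j+1}$ held fixed. No mixing with $U$ is needed, because $\varphi(\Gamma,\theta)\le d+1$ already implies $I_\Gamma(\theta)\succeq I_U(\theta)/(d+1)$.

The new step is the last line. The vector $h_j$ points in the direction in which the chosen design becomes worse. When that design is suboptimal at $\theta^*$, the true parameter tends to lie in this direction from $\bar\theta_j$.

## 4 Performance Guarantees

Let $\|v\|^2=v^\top I_U(\theta^*)v$, and give tensors the corresponding operator norm.

**Assumption 1.** There are $K\ge\max\{2,d\}$ and $R\ge2$ such that:

1. **Interior point:** $\Theta$ contains the ball $\|\theta-\theta^*\|\le1/K$.
2. **Smoothness:** on this ball, $\|\nabla^rA_x\|\le K$ for all $x\in U$ and $r=2,3,4$.
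3. **Boundedness:** $\|\theta-\theta^*\|\le R$ and $\ell_{\theta^*}(\theta)\le R$ for all $\theta\in\Theta$.

Such $K$ and $R$ exist whenever $\theta^*$ is interior, so the assumption only names constants. Moreover, [1] assumes that the score at $\theta^*$ has dual norm at most $L_1$. This gives $d\le L_1^2$, and bounds the $r$-th cumulant of $T$ by $O(L_1^r)$ at every $\theta$. Under that assumption one can take $K=O(L_1^4+1/r_0)$, where $r_0$ is the distance from $\theta^*$ to the boundary of $\Theta$.

**Definition 1.** For $k\ge2$, let $D_k(m)=\min\{k,\log m\}^2\,m^{2/(k+1)}$.

Our main result follows. All proofs are in Appendix A.

**Theorem 1 (Upper bound).** *There are absolute constants $C_0,C_1$ such that the following holds under Condition 1 and Assumption 1. Suppose that $k\ge2$, that $m_1\ge K^{C_0}\log(mR)$, and that $m_{j+1}\ge t_j$ for all $j<k$. Then Algorithm 1 satisfies*
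$$\mathbb E\,L_U(\hat\theta)-L_U(\theta^*)\le\frac{\Phi(\theta^*)}{2m}+\frac{d\,m_1+K^{C_1}\Lambda^2}{2m^2},\qquad \Lambda=\sum_{j=1}^{k-1}\frac{m_{j+1}}{t_j}.\tag{1}$$
*In particular, let $m_1=\lceil\max\{D_k(m),K^{C_0}\log(mR)\}\rceil$ and suppose $m_1\le m/3$. Then a geometric schedule with at most $k$ rounds gives*
$$\operatorname{Err}(\theta^*)\le K^{C_1}\,\frac{D_k(m)+\log R}{m^2}.\tag{2}$$

The lower bounds use one fixed problem, the *two-point instance*:
$$U=\{1,2\},\qquad\Theta=[0,4],\qquad Y\in\{0,1\},\qquad p(1\mid x,\theta)=\frac1{1+e^{-x\theta}}.$$
It satisfies Assumption 1 with the same $K$ and $R$ for all $\theta^*\in[1,3]$.

**Theorem 2 (Lower bound).** *There are absolute constants $c>0$ and $m_0$ such that, for all $m\ge m_0$ and $k\ge2$, every $k$-round learner for the two-point instance satisfies*
$$\sup_{\theta\in[1,3]}\operatorname{Err}(\theta)\ge c\,\frac{D_k(m)}{m^2}.$$

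**Theorem 3 (Limits of maximum likelihood).** *In the setting of Theorem 2, suppose that the learner requests exactly $m$ labels and outputs the maximum likelihood estimate computed from all of them. Then*
$$\sup_{\theta\in[1,3]}\operatorname{Err}(\theta)\ge\frac c{m^2}\max\Big\{\sqrt m,\ k^{-2}m^{1/(2-2^{1-k})}\Big\}.$$

### 4.1 Discussions

Theorem 1 bounds an unconditional expectation, and $m$ counts every label. The guarantee of [1] is conditional on a first-stage event of probability $1-\delta$, with a first stage whose size grows like $1/\delta$. Our constants do not involve $n$, and are unchanged by linear reparametrization. For large $m$ the schedule has $m_1=\lceil D_k(m)\rceil$, so the algorithm then needs no knowledge of $K$ or $R$.

Taking $k=m$ in Theorem 2 covers fully sequential learners. Thus about $\log m$ rounds of predetermined sizes are as good as unlimited interaction, up to a constant factor in the remainder. By Theorem 3, maximum likelihood loses a polynomial factor in the remainder for every $k\ge3$.

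Optimality here refers to the dependence on $m$ and $k$ in the worst case. Particular instances can be easier. We have not optimized the polynomial in $K$, and do not claim that (2) is numerically smaller than the bound of [1] at every sample size.

### 4.2 Proof Outline

For the upper bound, choose affine coordinates in which $\theta^*=0$ and $I_U(0)=\mathrm{Id}$. The algorithm is equivariant under this change. In Lemmas 1 and 2 and the proof of Theorem 1, $O(\cdot)$ and $\lesssim$ hide absolute powers of $K$. Since $d\le K$, the choice of tensor norm is immaterial.

Let $B$ be the closed ball of radius $\rho=1/(32K^2)$ about $0$. Call $\Gamma$ *regular* if $I_\Gamma\succeq\mathrm{Id}/(4K)$ throughout $B$. Write $V_\Gamma=I_\Gamma(0)^{-1}$ and $\varepsilon=(mR)^{-20}$.

#### 4.2.1 The Error of One Batch

We first need the low-order moments of a single bias-corrected estimate.

**Lemma 1.** *Let $\Gamma$ be regular and $K^{C_0}\log(mR)\le N\le m$. Let $\tilde\theta$ be computed by Steps 1–2 from $N$ draws from $\Gamma$, and put $\xi=N\tilde\theta$. Then $\Pr(\tilde\theta\notin B)\le2\varepsilon$, and*
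$$\mathbb E\xi=O(N^{-1/2}),\quad \mathbb E\xi\xi^\top=NV_\Gamma+O(1),\quad \mathbb E\xi^{\otimes3}=O(N),\quad \mathbb E\|\xi\|^4\lesssim N^2 .$$

#### 4.2.2 Cancelling the Design Error

Fix a minimizer $\Gamma^*$ of $\varphi(\cdot,0)$, and let $g^*=\nabla_\theta\varphi(\Gamma^*,0)$.

**Lemma 2.** *The distributions $U$ and $\Gamma^*$ are regular. Let $\theta\in B$ and $\varphi(\Gamma,\theta)\le\Phi(\theta)+1/m$. Put $h=I_U(\theta)^{-1}\nabla_\theta\varphi(\Gamma,\theta)$ and $\Delta=\varphi(\Gamma,0)-\Phi(0)$. Then $\Gamma$ is regular, $\|h\|+\|g^*\|\lesssim1$, and*
$$\langle\theta,h\rangle\le\langle\theta,g^*\rangle-\Delta+O(\|\theta\|^2+1/m),\tag{3}$$
$$\|V_\Gamma-V_{\Gamma^*}\|_F^2\le4K\Delta.\tag{4}$$

We apply (3) at $\theta=\bar\theta_j$. Since $g^*$ is deterministic and $\bar\theta_j$ is nearly unbiased, the first term on the right nearly averages out. The correction then gains at least as much as the design error $\Delta$ loses. What remains is the squared length of the correction, which is the term $\Lambda^2/m^2$ in (1).

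#### 4.2.3 Lower Bounds

In the two-point instance, $I(x,\theta)=x^2/(4\cosh^2(x\theta/2))\le1$. With $u=\cosh(\theta/2)$,
$$\sqrt{I(1,\theta)/I(2,\theta)}=u-\frac1{2u}.\tag{5}$$
This has positive derivative for $\theta>0$, and equals $1$ at $\theta_0=2\operatorname{arccosh}\frac{1+\sqrt3}2\approx1.66$. So the more informative example switches at $\theta_0$.

Let $I^*(\theta)=\max_xI(x,\theta)$ and $\gamma(x,\theta)=I^*(\theta)-I(x,\theta)$. By allowing empty rounds and adding ignored queries to the last round, we may assume that a learner makes exactly $m$ queries $X_1,\dots,X_m$ in exactly $k$ rounds. The batch sizes $m_j$ and their partial sums $t_j$ may now be random. Define the *lost information*
$$W(\theta)=\mathbb E_\theta\sum_{s=1}^m\gamma(X_s,\theta).$$

For $0<w\le1/2$, let $\pi_w$ be the probability density proportional to $(1-(\theta-\theta_0)^2/w^2)_+^4$. Let $Z_j$ be the score at $\theta_0$ of the first $j$ rounds, and put
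$$v_j=w^{-2}+t_j+Z_j^2,\qquad Q(w)=\mathbb E_{\theta_0}\sum_{j=1}^{k-1}\frac{m_{j+1}}{v_j}.$$
Throughout the lower bounds, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The next lemma shows that information must be lost, and the one after converts this loss into error.

**Lemma 3.** *Every $k$-round learner satisfies $\int W\pi_{1/2}\ge c\,\mathbb Em_1$ and*
$$\int W\pi_w\ge\frac cw\,Q(w),\qquad Q(w)\ge\frac{k-1}2\left[\Big(\frac m{w^{-2}+2\,\mathbb Em_1}\Big)^{1/(k-1)}-1\right].$$

**Lemma 4.** *(a) Every learner satisfies $m^2\int\operatorname{Err}\,\pi_w\ge c\int W\pi_w-C/w^2$.*

*(b) For a learner as in Theorem 3 and $w\ge m^{-1/2}$, the last term can be replaced by $C/w$.*

## 5 Illustrative Examples

### 5.1 Derivations for Generalized Linear Models

With a canonical link, $A_x(\theta)=a(\theta^\top x)$ and $I(x,\theta)=a''(\theta^\top x)xx^\top$. Writing $V=I_\Gamma(\theta)^{-1}$, the two gradients used by the algorithm are
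$$\nabla\log\det I_\Gamma(\theta)=\mathbb E_\Gamma\big[a'''(\theta^\top x)(x^\top Vx)\,x\big],$$
$$\nabla_\theta\varphi(\Gamma,\theta)=\mathbb E_U\big[a'''(\theta^\top x)(x^\top Vx)\,x\big]-\mathbb E_\Gamma\big[a'''(\theta^\top x)(x^\top VI_U(\theta)Vx)\,x\big].$$
They cost $O(nd^2+d^3)$ arithmetic operations per round.

### 5.2 Specific Examples

**Linear Regression.** Here $a'''=0$, so both corrections vanish. The optimal design does not depend on $\theta$, and interaction is unnecessary.

**Logistic Regression.** The derivatives of $a$ of orders two to four are bounded by $1$. So we may take $K=\max\{2,d,\mu^4,1/r_0\}$, where $\mu^2=\max_{x\in U}x^\top I_U(\theta^*)^{-1}x$.

In the two-point instance, the optimal design queries $x=2$ below $\theta_0$ and $x=1$ above it. When Step 4 is solved exactly, (5) shows that $h_j$ points towards $\theta_0$ from either side. The correction therefore shrinks towards the switching point, although the algorithm never computes that point.

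## 6 Conclusion

We have shown that the worst-case second-order error of $k$-round active learning is of order $D_k(m)/m^2$. From three rounds on, maximum likelihood cannot attain this rate, while an explicitly corrected estimate does.

The best dependence on the dimension and the exact constant in front of $m^{-2}\log^2m$ remain open. So does the corresponding trade-off when each example can be queried only once.

## A Proofs

### A.1 The Upper Bound

We use the conventions of Section 4.2. The exponents hidden in the proofs of Lemma 1, Lemma 2 and (1) do not depend on $C_0$, which we take sufficiently large. By Assumption 1,
$$\|I(x,\theta)-I(x,\theta')\|\le2K\rho=\frac1{16K}\qquad(\theta,\theta'\in B).\tag{6}$$

**Proof of Lemma 1.** Let $\hat\Gamma$ be the empirical distribution of the queries, and $F=I_{\hat\Gamma}(0)-I_\Gamma(0)$. By Hoeffding's inequality applied to each entry, $\|F\|\le1/(16K)$ except with probability $\varepsilon$. Until the last paragraph, we condition on queries with this property. By (6), $I_{\hat\Gamma}\succeq\mathrm{Id}/(8K)$ on $B$.

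Write $A=A_{\hat\Gamma}$, $\hat V=V_{\hat\Gamma}$, and
$$z=\frac1N\sum_{i=1}^N\big(T(X_i,Y_i)-\nabla A_{X_i}(0)\big).$$
The summands are independent, and the derivatives of $A_{X_i}$ are cumulants. Hence
$$\mathbb Ez=0,\qquad \mathbb Ezz^\top=\hat V^{-1}/N,\qquad \mathbb Ez^{\otimes3}=\nabla^3A(0)/N^2.\tag{7}$$
For $\|u\|\le1/K$ we also have
$$\log\mathbb Ee^{N\langle u,z\rangle}=N\big(A(u)-A(0)-\langle\nabla A(0),u\rangle\big)\le NK\|u\|^2/2.$$
Taking $u=\pm e_i/(K\sqrt N)$ gives $\|z\|_{L^{16}}\lesssim N^{-1/2}$. Taking $u=\pm se_i/(K\sqrt d)$ with $s=\rho/(32K)$ gives
$$\Pr(\|z\|>s)\le2d\,e^{-Ns^2/(2Kd)}\le\varepsilon.$$

Suppose $\|z\|\le s$. The estimate $\theta^{\rm ML}$ minimizes the convex function $f(\theta)=A(\theta)-\langle\nabla A(0)+z,\theta\rangle$ over $\Theta$. On $B$,
$$f(\theta)-f(0)\ge\|\theta\|^2/(16K)-\|z\|\|\theta\|.$$
This is positive on the boundary of $B$, so by convexity every minimizer lies in $B$. It follows that $\|\theta^{\rm ML}\|\le16K\|z\|\le\rho/2$ and $\nabla A(\theta^{\rm ML})-\nabla A(0)=z$. Expanding this equation to first order, and then to second order, gives
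$$\theta^{\rm ML}=\hat Vz+\beta(z)+O(\|z\|^3),\qquad \beta(z)=-\tfrac12\hat V\,\nabla^3A(0)[\hat Vz,\hat Vz].$$

By (7) and the identity $\partial_i\log\det I=\operatorname{Tr}(I^{-1}\partial_iI)$,
$$\mathbb E\beta(z)=-\frac1{2N}\big[I_{\hat\Gamma}^{-1}\nabla\log\det I_{\hat\Gamma}\big](0).$$
On $B$, the bracketed function is $O(1)$ and $O(1)$-Lipschitz. So the shift in Step 2 equals $-\mathbb E\beta(z)+O(\|z\|/N)$, and has length $O(1/N)\le\rho/2$. The shift is therefore applied, and $\tilde\theta\in B$. This proves the probability bound.

For all values of $z$, define $r$ by
$$\tilde\theta=\hat Vz+\big(\beta(z)-\mathbb E\beta(z)\big)+r.\tag{8}$$
When $\|z\|\le s$, we have $\|r\|\lesssim\|z\|^3+\|z\|/N$. Since $\|r\|_{L^8}\lesssim R$, Hölder's inequality gives
$$\|r\,\mathbf 1\{\|z\|>s\}\|_{L^4}\lesssim R\,\varepsilon^{1/8}\le N^{-3/2}.$$
The three terms in (8) thus have $L^4$ norms $O(N^{-1/2})$, $O(N^{-1})$ and $O(N^{-3/2})$. The first two have mean zero. By (7), their cross moment is $O(N^{-2})$, and so is $\mathbb E(\hat Vz)^{\otimes3}$. Bounding the other products by Hölder's inequality, we get
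$$\mathbb E\tilde\theta=O(N^{-3/2}),\qquad \mathbb E\tilde\theta\tilde\theta^\top=\hat V/N+O(N^{-2}),$$
$$\mathbb E\tilde\theta^{\otimes3}=O(N^{-2}),\qquad \mathbb E\|\tilde\theta\|^4\lesssim N^{-2}.$$

It remains to average over the queries. The excluded queries contribute at most $(mR)^4\varepsilon$ to each of the four moments of $\xi$. For the others, with $V=V_\Gamma$,
$$\hat V=V-VFV+VF\hat VFV.$$
Since $\mathbb EF=0$, $\|F\|\le2K$ and $\mathbb E\|F\|^2\lesssim1/N$, we obtain $\mathbb E[\hat V\,\mathbf 1\{\|F\|\le1/(16K)\}]=V+O(1/N)$. The lemma follows. ∎

**Proof of Lemma 2.** By (6), $I_U\succeq\frac34\mathrm{Id}$ on $B$, so $U$ is regular. Since $\varphi(\Gamma,\theta)\le d+1\le2K$,
$$I_\Gamma(\theta)\succeq I_U(\theta)/(2K)\succeq3\,\mathrm{Id}/(8K).$$
By (6) again, $\Gamma$ is regular. The same argument at $\theta=0$ applies to $\Gamma^*$.

For a regular design, the first two $\theta$-derivatives of $\varphi$ are $O(1)$ on $B$. This bounds $h$ and $g^*$, and gives
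$$\varphi(\Gamma,0)=\varphi(\Gamma,\theta)-\langle\theta,\nabla_\theta\varphi(\Gamma,\theta)\rangle+O(\|\theta\|^2),$$
$$\varphi(\Gamma^*,0)=\varphi(\Gamma^*,\theta)-\langle\theta,g^*\rangle+O(\|\theta\|^2).$$
Subtract, and use $\varphi(\Gamma,\theta)\le\varphi(\Gamma^*,\theta)+1/m$ and $h=\nabla_\theta\varphi(\Gamma,\theta)+O(\|\theta\|)$. This proves (3).

Let $M=I_\Gamma(0)$ and $M_*=I_{\Gamma^*}(0)$, with inverses $V$ and $V_*$. Expanding the right side shows that
$$V-V_*=(V-V_*)M(V-V_*)-V_*(M-M_*)V_*.$$
The derivative of $\varphi(\cdot,0)$ at $\Gamma^*$ in the direction of $\Gamma$ is $-\operatorname{Tr}(V_*(M-M_*)V_*)$, and is nonnegative by optimality. Taking traces gives $\Delta\ge\|V-V_*\|_F^2/(4K)$, which is (4). ∎

**Proof of Theorem 1.** We analyze a modified run, which sets $\Gamma_{j+1}=\Gamma^*$ and $h_j=g^*$ whenever $\bar\theta_j\notin B$. We return to the actual run at the end.

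In the modified run every design is regular, so Lemma 1 applies to each batch conditionally on the past. Put $\Delta_j=\varphi(\Gamma_{j+1},0)-\Phi(0)\ge0$. Inequalities (3) and (4) always hold for $(\bar\theta_j,\Gamma_{j+1},h_j,\Delta_j)$, because they are trivial when the modification is used. Define
$$\xi_j=m_j\tilde\theta_j,\qquad S_j=\sum_{i\le j}\xi_i=t_j\bar\theta_j,\qquad S=S_k,$$
$$b=\sum_{j<k}\frac{m_{j+1}}{t_j}h_j,\qquad G=\sum_{j<k}m_{j+1}\,\mathbb E\Delta_j.$$
Note that $\|b\|\lesssim\Lambda$ and $1\le k-1\le\Lambda\le m/m_1$.

Let $\mathbb E_j$ denote expectation given everything determined before batch $j+1$ is drawn. Since $m_{j+1}\ge t_j$, the $t_j$ at least double. So $\sum_{i\le j}\sqrt{m_i}\le4\sqrt{t_j}$ and $\sum_im_i^{-1/2}\le5$. Lemma 1 and the triangle inequality now give
$$\|S_j\|_{L^4}\lesssim\sqrt{t_j},\qquad\|\mathbb ES_j\|\lesssim1,\qquad\|\mathbb E_j[S-S_j]\|\lesssim1.\tag{9}$$

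*The quadratic term.* We have $|\mathbb E\langle S_j,\xi_{j+1}\rangle|\lesssim\sqrt{t_j/m_{j+1}}\le1$. Also $\operatorname{Tr}V_\Gamma=\varphi(\Gamma,0)$. Thus Lemma 1 gives
$$\mathbb E\|S\|^2=dm_1+\sum_{j<k}m_{j+1}\big(\Phi(0)+\mathbb E\Delta_j\big)+O(k)\le m\Phi(0)+dm_1+G+O(\Lambda).$$
By (9) and (3),
$$\begin{aligned}\mathbb E\langle S,h_j\rangle&=t_j\,\mathbb E\langle\bar\theta_j,h_j\rangle+O(1)\\&\le\langle\mathbb ES_j,g^*\rangle-t_j\,\mathbb E\Delta_j+O\big(t_j\,\mathbb E\|\bar\theta_j\|^2+1\big)\\&\le-t_j\,\mathbb E\Delta_j+O(1).\end{aligned}$$
Multiplying by $m_{j+1}/t_j$ and summing gives $\mathbb E\langle S,b\rangle\le-G+O(\Lambda)$. Therefore
$$\mathbb E\|S+b\|^2\le m\Phi(0)+dm_1-G+O(\Lambda^2).\tag{10}$$

*The cubic term.* Let $\tau=\nabla^3A_U(0)$. For a matrix $V$, write $\tau[u,V]=\sum_{i,i',i''}\tau_{ii'i''}u_iV_{i'i''}$. Expanding $S_{j+1}=S_j+\xi_{j+1}$ and applying Lemma 1 conditionally,
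$$\mathbb E\tau[S_{j+1}^{\otimes3}]-\mathbb E\tau[S_j^{\otimes3}]=3m_{j+1}\,\mathbb E\tau[S_j,V_{\Gamma_{j+1}}]+O(t_j+m_{j+1}).$$
By (4), (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\tau[S_j,V_{\Gamma_{j+1}}]=\tau[\mathbb ES_j,V_{\Gamma^*}]+O\big(\mathbb E[\|S_j\|\sqrt{\Delta_j}]\big)=O\big(1+\sqrt{m\,\mathbb E\Delta_j}\big).$$
Now $\mathbb E\tau[S_1^{\otimes3}]=O(m_1)$, $\sum_{j<k}t_j\le m$, and $\sum_{j<k}m_{j+1}\sqrt{\mathbb E\Delta_j}\le\sqrt{mG}$. Summing over $j$ gives $|\mathbb E\tau[S^{\otimes3}]|\lesssim m(1+\sqrt G)$.

Replacing $S$ by $S+b$ changes this by $O(\Lambda m+\Lambda^3)$. Also $\mathbb E\|S+b\|^4\lesssim m^2+\Lambda^4$. Since $1\le\Lambda\le m$,
$$\frac1m\big|\mathbb E\tau[(S+b)^{\otimes3}]\big|+\frac1{m^2}\mathbb E\|S+b\|^4\lesssim\Lambda^2+\sqrt G.\tag{11}$$

*Combining the terms.* Put $u=(S+b)/m$ and
$$P(u)=\tfrac12\|u\|^2+\tfrac16\tau[u^{\otimes3}]+\tfrac K{24}\|u\|^4.$$
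For any $a$ we have $a\sqrt G-G/2\le a^2/2$. So the term $-G$ in (10) absorbs the term $\sqrt G$ in (11), and
$$\mathbb EP(u)\le\frac{\Phi(0)}{2m}+\frac{dm_1+O(\Lambda^2)}{2m^2}.$$

*The actual run.* Let $\Omega$ be the event that every $\tilde\theta_j$ of the modified run lies in $B$. Then $\Pr(\Omega^c)\le2k\varepsilon$. Couple the two runs so that they agree until the modification is first used. On $\Omega$, every $\bar\theta_j$ lies in $B$, so they agree throughout.

We always have $\|b\|/m\le O(1/m_1)\le\rho$. On $\Omega$, therefore, $\|u\|\le2\rho\le1/K$, the actual output is $u$, and $\ell_0(u)\le P(u)$ by Taylor's theorem. Off $\Omega$, we have $\ell_0(\hat\theta)\le R$ and $|P(u)|\lesssim R^4$. Hence
$$\mathbb E\ell_0(\hat\theta)\le\mathbb EP(u)+O(kR^4\varepsilon)\le\mathbb EP(u)+O(m^{-2}).$$
This proves (1).

*The schedule.* Use $\kappa=\min\{k,1+\lfloor\log_3(m/m_1)\rfloor\}\ge2$ rounds, with
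$$q=(m/m_1)^{1/(\kappa-1)}\ge3,\qquad t_j=\lceil m_1q^{j-1}\rceil.$$
Since $m_1\ge3$, we have $t_{j+1}\ge3(t_j-1)\ge2t_j$. We also have $m_{j+1}/t_j\le q$ and $\kappa-1\le\min\{k,\log m\}$.

If $\kappa=k$, then $m_1\ge m^{2/(k+1)}$ gives $q\le m^{1/(k+1)}$. If $\kappa<k$, then $q\le9$. In both cases $\Lambda^2\le81D_k(m)$.

Finally, $e^x\ge ex$ gives $k\,m^{1/(k+1)}\ge\log m$, so $D_k(m)\ge\log^2m$. Thus $m_1\lesssim D_k(m)+\log R$, and (2) follows from (1) after enlarging $C_1$. ∎

### A.2 The Lower Bounds

Fix the learner's random seed. The queries are then functions of earlier labels, and a label sequence $y\in\{0,1\}^m$ has probability $p(\theta)=\prod_sp(y_s\mid X_s,\theta)$. Summing over *transcripts* means summing over $y$ and averaging over the seed.

Primes denote derivatives in $\theta$. Let
$$H=I_U,\qquad Z=(\log p)',\qquad J=-Z'=\sum_sI(X_s,\theta).$$
Then $\Phi=H/I^*$. Uniformly over $\Theta$ and over transcripts, $|Z|\le2m$, $cm\le J\le m$, and the first four derivatives of $J$ are $O(m)$.

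Under $\theta$, the score $Z(\theta)$ is a sum of $m$ martingale differences bounded by $2$. Hence, using Azuma's inequality for the last bound,
$$\mathbb E_\theta Z=0,\qquad\mathbb E_\theta Z^2=\mathbb E_\theta J=mI^*-W,\qquad\mathbb E_\theta Z^4\le Cm^2.\tag{12}$$
By strong concavity of $\log p$, its maximizer $\theta^{\rm ML}$ over $\Theta$ satisfies
$$|\theta^{\rm ML}-\theta|\le C|Z(\theta)|/m.\tag{13}$$

**Proof of Lemma 3.** By (5), each $x\in\{1,2\}$ has a side of $\theta_0$ on which $\gamma(x,\theta)\ge c|\theta-\theta_0|$ for $|\theta-\theta_0|\le1/2$. So $\int\gamma(x,\cdot)\pi_{1/2}\ge c$ for both $x$. The law of the first batch of queries does not depend on $\theta$, and the first claim follows.

Let $\mathcal L_j(\theta)$ be the likelihood ratio of the first $j$ rounds, for $\theta$ against $\theta_0$. Since $I(x,\theta)\le1$,
$$\log\mathcal L_j(\theta_0+\delta)\ge\delta Z_j-t_j\delta^2/2.$$
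If $|\delta|\le1/(2\sqrt{v_j})$, the right side is at least $-1$. Also $|\delta|\le w/2$, so $\pi_w(\theta_0+\delta)\ge c/w$. Integrating over the appropriate side of $\theta_0$ gives, for either $x$,
$$\int\gamma(x,\theta)\,\mathcal L_j(\theta)\,\pi_w(\theta)\,d\theta\ge\frac c{w\,v_j}.$$
The queries of round $j+1$ are determined by the seed and the first $j$ rounds. Changing measure from $\theta$ to $\theta_0$, and summing over these queries and over $j$, gives $\int W\pi_w\ge cQ(w)/w$.

Now work under $\theta_0$. Given the first $j$ rounds, $m_{j+1}$ is fixed, and $Z_{j+1}-Z_j$ has mean zero and variance at most $m_{j+1}$. So $\mathbb E_jv_{j+1}\le v_j+2m_{j+1}$. Two applications of Jensen's inequality give
$$\mathbb E\log v_k-\mathbb E\log v_1\le\sum_{j<k}\mathbb E\log\Big(1+\frac{2m_{j+1}}{v_j}\Big)\le(k-1)\log\Big(1+\frac{2Q(w)}{k-1}\Big).$$
Finally, $v_k\ge m$ and $\mathbb E\log v_1\le\log(w^{-2}+2\,\mathbb Em_1)$. Rearranging proves the last claim. ∎

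**Proof of Lemma 4.** For $a,\theta\in\Theta$, Taylor's theorem gives
$$2\ell_\theta(a)=H(\theta)(a-\theta)^2+\tfrac13H'(\theta)(a-\theta)^3+O(|a-\theta|^4).\tag{14}$$

*Part (a).* Let $\mathbb E$ include the draw $\theta\sim\pi_w$. For a given query rule, it suffices to treat the Bayes estimate $a$. This is determined by $A_U'(a)=\mathbb E[A_U'(\theta)\mid\text{transcript}]$. By conditional Jensen,
$$\|A_U'(a)-A_U'(\theta^{\rm ML})\|_{L^4}\le\|A_U'(\theta)-A_U'(\theta^{\rm ML})\|_{L^4}.$$
Since $c\le A_U''\le1$, (12) and (13) imply $\mathbb E|a-\theta|^4\le C/m^2$.

Choose $\psi$ with $\psi'=H^{1/3}$, and put $\eta=\psi(a)-\psi(\theta)$. The expansion of $\psi'(\theta)\eta^2$ agrees with (14) through third order. Thus
$$2\,\mathbb E\ell_\theta(a)\ge\mathbb E[\psi'\eta^2]-C/m^2.$$

Let $f=H^{2/3}/(mI^*)$. It is Lipschitz, and $|f|+|f'|\le C/m$ almost everywhere. Define
$$\zeta=\frac{(f\pi_wp)'}{\pi_wp}=fZ+f'+f\,\frac{\pi_w'}{\pi_w}.$$
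Integration by parts for each transcript gives $\mathbb E[\eta\zeta]=\mathbb E[f\psi']=\mathbb E\Phi/m$. By (12), the identity $f^2/\psi'=H/(mI^*)^2$, and $\int(\pi_w')^2/\pi_w\le C/w^2$,
$$\mathbb E\frac{\zeta^2}{\psi'}\le\frac{\mathbb E\Phi}m-\frac1{m^2}\,\mathbb E\frac{HW}{(I^*)^2}+\frac C{m^2w^2}.$$
Since $\psi'\eta^2\ge2\eta\zeta-\zeta^2/\psi'$ and $H/(I^*)^2\ge c$, part (a) follows.

*Part (b).* Let $\theta\in[1,3]$. If $|Z|\le cm$ for a small enough $c$, then $\theta^{\rm ML}$ is interior by (13). Expanding the equation $Z(\theta^{\rm ML})=0$ about $\theta$ gives
$$\theta^{\rm ML}-\theta=\frac ZJ-\frac{J'Z^2}{2J^3}+O(|Z/m|^3).$$
This also holds when $|Z|>cm$, because every term is bounded. By (14),
$$2\ell_\theta(\theta^{\rm ML})=\alpha_2Z^2+\alpha_3Z^3+O(Z^4/m^4),\qquad\alpha_2=\frac H{J^2},\quad\alpha_3=\frac{H'}{3J^3}-\frac{HJ'}{J^4}.$$
The remainder has expectation $O(m^{-2})$. For $r=2,3$, the function $\alpha_r$ and its first three derivatives are $O(m^{-r})$.

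We integrate against $\pi_wp$, using the identities
$$Z^2p=p''+Jp,\qquad Z^3p=p'''+3Jp'+J'p.$$
The density $\pi_w$ is $C^3$, is supported on an interval of length $2w$, and satisfies $|\pi_w^{(i)}|\le Cw^{-1-i}$ for $i\le3$.

For the cubic term, integration by parts gives
$$\int\pi_w\alpha_3Z^3p=\int\big[-(\pi_w\alpha_3)'''-3(\pi_w\alpha_3J)'+\pi_w\alpha_3J'\big]\,p.$$
The bracket is $O(m^{-3}w^{-4}+m^{-2}w^{-2})$, uniformly over transcripts. Since $p$ sums to one and $mw^2\ge1$, the total over transcripts is $O(m^{-2}w^{-1})$.

For the quadratic term, $\int\pi_w\alpha_2Z^2p=\int\pi_w(H/J)p+\int\pi_w\alpha_2p''$. The number $\alpha_2(\theta_0)$ is the same for all transcripts, because $J(\theta_0)=mI^*(\theta_0)$. Also $p''$ sums to zero over transcripts. So, after summing, the last integral may be replaced by
$$\int\pi_w\,(\alpha_2-\alpha_2(\theta_0))\,p''=\int\big[\pi_w\,(\alpha_2-\alpha_2(\theta_0))\big]''\,p.$$
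On the support of $\pi_w$ we have $\alpha_2-\alpha_2(\theta_0)=O(w/m^2)$. The second derivative above is thus $O(m^{-2}w^{-2})$, and the total is again $O(m^{-2}w^{-1})$.

Finally, by Jensen's inequality and (12),
$$\mathbb E_\theta\frac HJ\ge\frac H{mI^*-W}\ge\frac\Phi m+\frac{HW}{(mI^*)^2}.$$
Collecting the terms proves part (b). ∎

**Proof of Theorem 2.** Let $D=\max\{4,\ m^2\sup_{[1,3]}\operatorname{Err}\}$. Every $\pi_w$ is supported in $[1,3]$. Lemmas 3 and 4(a) with $w=1/2$ give
$$\mathbb Em_1\le CD.\tag{15}$$
With $w=D^{-1/2}$ they give $Q(w)\le C\sqrt D$, and hence
$$(k-1)\left[\Big(\frac m{CD}\Big)^{1/(k-1)}-1\right]\le C\sqrt D.\tag{16}$$

The left side is at least $\log(m/(CD))$, so $\log m\le C\sqrt D$. In particular, $D=m^2\sup_{[1,3]}\operatorname{Err}$ once $m\ge m_0$. If $k\ge\log m$, then $D_k(m)\le e^2\log^2m$ and we are done.

If $k<\log m$, then $k\le C\sqrt D$. Adding $k-1$ to both sides of (16) gives $k\,(m/D)^{1/(k-1)}\le C\sqrt D$. Solving for $D$,
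$$D\ge(ck)^{2-4/(k+1)}\,m^{2/(k+1)}.$$
Since $k^{4/(k+1)}$ is bounded, this is at least a constant times $D_k(m)$. ∎

**Proof of Theorem 3.** Keep $D$ as above, with $m\ge m_0$. First regard the learner as an $m$-round learner with batches of size one. Take $w=a/\sqrt m$ for a constant $a\ge2$, with $m_0$ large enough that $w\le1/2$. Then $w^{-2}+2\le2m/a^2$, so Lemma 3 gives $Q(w)\ge\frac12\log(a^2/2)$. By Lemmas 3 and 4(b),
$$D\ge\frac{c\log(a^2/2)-C}{w}.$$
A sufficiently large absolute $a$ gives $D\ge c\sqrt m$.

Now return to the learner's own $k$ rounds. For $m^{-1/2}\le w\le1/2$, the same two lemmas and $D\ge c\sqrt m$ give
$$Q(w)\le C(wD+1)\le C'wD.\tag{17}$$
Let $D'=C''k^2D$ for a large absolute $C''$, and define
$$N_1=\min\{D',m\},\qquad N_{j+1}=\min\{D'\sqrt{N_j},\,m\}.$$
Each $N_j$ lies in $[4,m]$. We claim that $\Pr_{\theta_0}(t_j>N_j)\le j/(2k)$ for $j\le k$. For $j=1$, this follows from (15) and Markov's inequality.

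Suppose the claim holds for $j$, and take $w=N_j^{-1/2}$. By Doob's inequality, except with probability $1/(4k)$, the squared score at $\theta_0$ is at most $4kN_j$ throughout the first $\lfloor N_j\rfloor$ labels. If also $t_j\le N_j$, then $v_j\le(4k+2)N_j$. By (17) and Markov's inequality, except with probability $1/(4k)$,
$$m_{j+1}/v_j\le4kC'D/\sqrt{N_j}.$$
When all three events hold,
$$t_{j+1}\le N_j+Ck^2D\sqrt{N_j}\le D'\sqrt{N_j},$$
where we used $\sqrt{N_j}\le\sqrt m\le CD$. Since also $t_{j+1}\le m$, the claim holds for $j+1$.

As $t_k=m$ always, the claim forces $m\le N_k$. By induction, $N_k\le(D')^{2-2^{1-k}}$. Hence $D\ge c\,k^{-2}m^{1/(2-2^{1-k})}$. ∎
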